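# Rewriting LTL Properties for Asynchronous Composition: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bombardelli and Tonetta translate an LTL property of a component into a property of an asynchronous system containing it. Their main theorem says that a system trace satisfies the translation exactly when its projection satisfies the original property. We give a short proof for their whole logic, with finite or infinite traces at both levels. We merge weak and strong satisfaction into three truth values and show that the rewriting can only round the middle value. One lemma, which deletes neutral letters from a word, then covers all temporal operators in both polarities.

The printed statement fails in two boundary cases, for which we give counterexamples. Besides minor conventions, we therefore make two assumptions that the original proof also uses. The termination flag is true at the end of a finite system trace, and event-freezing terms skip positions where their condition is not strongly true. The second assumption can be dropped if the rewriting of those terms is changed. The proof extends to a corrected form of the optimized rewriting.

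## 1. Introduction

A component of an asynchronous system sees only part of an execution. Its inputs may change while it waits, and the scheduler may abandon it altogether. A property proved for the component alone must therefore be translated before it can be used to reason about the system.

Bombardelli and Tonetta [BT26] give such a translation $\mathcal R^*$ for first-order LTL with past operators and event-freezing terms. Their main result [BT26, Theorem 5.5] states that, for a global trace $\sigma$ with local projection $\pi$,
$$\pi\models\varphi\iff\sigma\models\mathcal R^*(\varphi).$$
Either trace may be finite, so formulas have a weak and a strong interpretation, and the rewriting has two corresponding polarities. We prove this equivalence, with the two repairs named in the abstract, by an argument that treats the polarities and the temporal operators together.

### 1.1. Motivating example

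Consider $a\,U\,b$, where $a$ and $b$ are inputs. Suppose that the component runs only at global positions 0 and 2, and both times reads $a$ true and $b$ false. The property is undecided, so we give it the value $\frac12$.

At position 1, the guards added by the rewriting make the left operand true and the right operand false. An until is unaffected by such a position, which can be deleted. If the global trace is infinite, the weak rewriting has value 1 and the strong one has value 0. If it ends at position 3, both have value $\frac12$. In every case the local value is kept or rounded in the direction of the polarity. This will be our induction hypothesis.

### 1.2. Overall contribution

The proof in [BT26] starts from five observations about the position map. It then unfolds the quantifiers of weak next and weak until separately, and leaves the strong and past cases to analogy. Ours is also a structural induction, with these differences:

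- It has one temporal argument, Lemma 5.3. Until, since, next, yesterday and the top-level operator are instances of it, in both polarities.
- Its hypothesis settles if-then-else at once. On a finite global trace, the else-branch needs the strong rewriting of the condition to be strongly *false*, which the hypothesis of [BT26, Lemma 5.2] does not provide.
- The optimized rewriting, with two corrections, needs one more clause in the same induction. In [BT26] it takes two further inductions.

The two repairs are (A1) and (A2) below, and the minor conventions are listed in Section 3.2. With them, Theorem 5.6 keeps the rewriting of [BT26] and restricts neither the formula nor the schedule. Examples 4.4 and 5.10 show that neither repair can simply be omitted.

### 1.3. Outline

Section 2 discusses earlier work. Sections 3 and 4 define the logic and the composition. Section 5 proves the rewriting theorem and its variants, and Section 6 concludes.

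## 2. Related works

The rewriting, its optimization and the compositional setting come from [BT26], which extends the infinite-trace results of [BT22]. We take definitions from [BT26] but use none of its lemmas.

Weak and strong satisfaction on truncated paths are due to Eisner et al. [EFH+03a]. Event-freezing terms are due to Tonetta [Ton17], who also uses the standard reduction of next and yesterday to until and since.

Guarding a formula so that it sees only selected positions is the classical technique of relativization. Its closest propositional form is the rewriting of the clock operator [EFH+03b]. Gordon [Gor03] studied the corresponding PSL rules in HOL. The reduction from finite-trace LTL to LTL [DV13], recently refined by Duret-Lutz [Dur26], relativizes to a prefix. These works do not cover the combination of data terms, past operators and truncation needed here.

The three-valued connectives are Kleene's [Kle52]. Inductive three-valued semantics for LTL on finite traces are known; see for example [BBNR18]. Rounding an unknown value up or down is the idea behind the reduction of three-valued to two-valued model checking by Bruns and Godefroid [BG00].

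The ingredients are thus known. Our contribution is to combine them in an invariant that allows partial rounding, and so treats finite and infinite global traces alike.

## 3. First-order past LTL with three-valued truncated semantics

### 3.1. Syntax

Fix a first-order structure and disjoint sets of input and output variables. A *trace* $\pi$ is a nonempty sequence of assignments to these variables, of length $|\pi|\le\infty$.

**Definition 3.1.** Formulas and terms are given by
$$\varphi::=p^O(\bar u)\mid p^I(\bar u)\mid\neg\varphi\mid\varphi\vee\varphi\mid X\varphi\mid\varphi\,U\,\varphi\mid Y\varphi\mid\varphi\,S\,\varphi,$$
$$u::=c\mid x\mid f(\bar u)\mid next(u)\mid ite(\varphi,u,u)\mid u@F\varphi\mid u@P\varphi.$$

The superscript tags an atom as an output or an input atom. In [BT26], the input atoms are those containing an input variable or an $@F$ term. We allow any tagging. Each term formed with $next$, $ite$, $@F$ or $@P$ carries a default constant $d$.

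We regard $\top$ and $\bot$ as output atoms without arguments. Besides $\wedge$ and $\to$, we use $\varphi\,R\,\psi:=\neg(\neg\varphi\,U\,\neg\psi)$, $G\varphi:=\neg(\top\,U\,\neg\varphi)$ and $Z\varphi:=\neg Y\neg\varphi$.

### 3.2. Semantics

Let $K=\{0,\frac12,1\}$. The *value* of a finite or infinite word $w=(a_0,b_0)(a_1,b_1)\cdots$ over $K^2$ is
$$\|w\|=\max_k\,\min(a_0,\dots,a_{k-1},b_k),$$
and the empty word has value 0. We use two properties.

- **(W1)** Deleting letters $(1,0)$ preserves the value. Each contributes 0 to the maximum and 1 to the later minima.
- **(W2)** Replacing a suffix $w'$ by the single letter $(0,\|w'\|)$ preserves the value, since min distributes over max.

**Definition 3.2.** At a position $i\ge|\pi|$, every formula has value $\varphi(i)=\frac12$. At $i<|\pi|$, values are defined as follows.

- Variables, constants and function symbols have their usual meaning.
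- An input atom has value $\frac12$ at the last position of a finite trace. Otherwise an atom has its ordinary truth value, 0 or 1.
- $(\neg\varphi)(i)=1-\varphi(i)$ and $(\varphi\vee\psi)(i)=\max(\varphi(i),\psi(i))$.
- $(X\varphi)(i)=\varphi(i+1)$. Also $(Y\varphi)(i)=\varphi(i-1)$ for $i>0$, and $(Y\varphi)(0)=0$.
- $(\varphi\,U\,\psi)(i)=\|w_iw_{i+1}\cdots\|$ and $(\varphi\,S\,\psi)(i)=\|w_iw_{i-1}\cdots w_0\|$, where $w_k=(\varphi(k),\psi(k))$.
- $ite(\varphi,u,v)(i)$ is $u(i)$, $v(i)$ or $d$, according as $\varphi(i)$ is 1, 0 or $\frac12$.
- $(u@F\varphi)(i)$ is $u(k)$ for the least $k>i$ with $\varphi(k)=1$, and is $d$ if there is none. The term $u@P\varphi$ uses the greatest such $k<i$. The term $next(u)$ is evaluated as $u@F\top$.

We write $\pi\models\varphi$ if $\varphi(0)>0$.

Weak satisfaction is $\varphi(i)>0$, and strong satisfaction is $\varphi(i)=1$. Both tests turn max into "there exists" and min into "for all", and $\neg\varphi$ passes one exactly when $\varphi$ fails the other. Applying them to Definition 3.2 gives the clauses of [BT26, Section 3.2], up to three conventions and one repair. The conventions are these.

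1. We correct two misprints. The weak clause for input atoms should read $|\pi|\le i+1$, and the strong clause for since should evaluate both operands strongly.
2. Defaults are constants, as in [Ton17]. Rewriting preserves the default of a term and the tag of an atom. The notation of [BT26, Definition 5.1] also preserves tags.
3. In [BT26], the last state of a finite trace has no inputs. We pad it with arbitrary values, which affects no evaluation that was already defined.

The repair is already built into Definition 3.2.

> **(A1)** The terms $u@F\varphi$ and $u@P\varphi$ skip every position where $\varphi$ is not strongly true.

This is how the proof of [BT26, Lemma 5.2] evaluates them. The displayed definition in that paper skips only strongly false positions. Section 5.3 treats that version.

## 4. Compositional reasoning

### 4.1. Global traces and projection

Fix a component. Let $\sigma$ be a trace whose variables include those of the component, a Boolean input $run$ and a Boolean output $end$. We write values on $\sigma$ in square brackets.

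**Definition 4.1.** A *step* is a position $j$ with $run[j]=1$. Let $e$ be the least position greater than all steps, with $e=\infty$ if there are infinitely many steps. We call $\sigma$ a *global trace* if $end$ is true exactly in its states $j\ge e$.

The *marks* $m_0<m_1<\cdots$ are the steps, together with $e$ if it is finite. The other positions before $e$ are *idle*. The *projection* of $\sigma$ is the sequence of its states at the marks, restricted to the variables of the component.

The last position of a finite trace is never a step, so all marks lie inside $\sigma$. They are the positions $map_i$ of [BT26].

Put $state:=run\vee(Z\,run\wedge end)$. On a global trace we have the following values.

| position $j$ | $run[j]$ | $state[j]$ | $(Y\,end)[j]$ |
|---|---|---|---|
| step | $1$ | $1$ | $0$ |
| idle | $0$ | $0$ | $0$ |
| $j=e$ | $\le\frac12$ | $1$ | $0$ |
| $j>e$ | $\le\frac12$ | $\le\frac12$ | $\ge\frac12$ |

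Indeed, a position before $e$ is not last, so $run$ is 0 or 1 there, while $end$ is 0. At $e$, both $end$ and $Z\,run$ are 1, because $e=0$ or $e-1$ is a step. For $e<j<|\sigma|$, neither $j$ nor $j-1$ is a step, and $end[j-1]=1$. Outside the trace all values are $\frac12$.

### 4.2. Asynchronous composition

A component $M$ has an initial condition on its outputs, a transition condition on its variables and next outputs, and strong fairness pairs $(f,g)$ of state conditions. Fairness constrains only infinite traces. We write $M\models\varphi$ if all finite and infinite traces of $M$ satisfy $\varphi$.

**Definition 4.2.** In the composition $M_1\otimes\cdots\otimes M_r$, each component has its own $run$ and $end$. A trace of the composition meets these conditions for each component.

1. The initial condition holds at 0, and the transition condition holds at every step.
2. All other transitions leave the component's outputs unchanged.
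3. Every transition satisfies $end\leftrightarrow(end'\wedge\neg run)$.
4. If the trace is infinite, $run\vee end$ holds infinitely often, and each fairness pair $(run\wedge f,\,run\wedge g)$ is respected.

In [BT26], $end$ is meant to say that the component never runs again. Conditions 1–4 enforce this only on infinite traces, so we add the second repair.

> **(A2)** In the last state of a finite trace of the composition, $end$ is true.

**Lemma 4.3.** *A trace of the composition that satisfies (A2) is a global trace for each component, and its projection is a trace of that component.*

*Proof.* By condition 3, if $end$ holds at $j$, there is no step from $j$ on. Conversely, suppose there is no such step. Then $end$ holds at some position $\ge j$, by condition 4 or (A2), and condition 3 carries it back to $j$.

By condition 2, the outputs at $m_0$ equal those at 0, and the outputs at $m_{i+1}$ equal those at $m_i+1$. So the projection meets the initial and transition conditions. If it is infinite, the marks are the steps, and condition 4 gives fairness. ∎

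**Example 4.4.** Without (A2), take a trace with one state in which $end$ and an output $o$ are false. Its projection violates $o$. But $state$ has value $\frac12$ everywhere, so the trace satisfies the rewriting of $o$, which is $state\,R\,(\neg state\vee o)$.

## 5. Rewriting

Fix a global trace $\sigma$ with projection $\pi$, and let $n=|\pi|$. Round brackets denote values on $\pi$. The sign $s$ is $-$ (weak) or $+$ (strong).

### 5.1. The compositional rewriting

We state the rewriting of [BT26] using these abbreviations:
$$\begin{aligned}
\alpha\,U^+\beta&:=(\neg state\vee\alpha)\,U\,(state\wedge\beta), &N^+\alpha&:=\neg state\,U\,(state\wedge\alpha),\\
\alpha\,U^-\beta&:=(\neg state\vee\alpha)\,U\,((state\wedge\beta)\vee Y\,end), &N^-\alpha&:=state\,R\,(\neg state\vee\alpha),\\
\alpha\,\hat S\,\beta&:=(\neg state\vee\alpha)\,S\,(state\wedge\beta).
\end{aligned}$$

**Definition 5.1.** Let $\mathcal R^*(\varphi):=N^-\mathcal R^-\varphi$, where
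$$\begin{aligned}
\mathcal R^-p^I(\bar u)&:=\neg run\vee p^I(\mathcal R\bar u), &\mathcal R^+p^I(\bar u)&:=run\wedge p^I(\mathcal R\bar u),\\
\mathcal R^sp^O(\bar u)&:=p^O(\mathcal R\bar u), &\mathcal R^s\neg\varphi&:=\neg\mathcal R^{-s}\varphi,\\
\mathcal R^s(\varphi\,U\,\psi)&:=\mathcal R^s\varphi\;U^s\,\mathcal R^s\psi, &\mathcal R^s(\varphi\,S\,\psi)&:=\mathcal R^s\varphi\;\hat S\;\mathcal R^s\psi,\\
\mathcal R^sX\varphi&:=XN^s\mathcal R^s\varphi, &\mathcal R^sY\varphi&:=Y(\neg run\,S\,(run\wedge\mathcal R^s\varphi)),\\
\mathcal R^s(\varphi\vee\psi)&:=\mathcal R^s\varphi\vee\mathcal R^s\psi.
\end{aligned}$$
On terms, $\mathcal R$ fixes variables and constants and commutes with function symbols. With $@$ standing for $@F$ or $@P$,
$$\begin{aligned}
\mathcal R(u@\varphi)&:=(\mathcal Ru)@(state\wedge\mathcal R^+\varphi),\\
\mathcal R\,next(u)&:=(\mathcal Ru)@F\,state,\\
\mathcal R\,ite(\varphi,u,v)&:=ite(\mathcal R^+\varphi,\ \mathcal Ru,\ ite(\mathcal R^+\neg\varphi,\mathcal Rv,d)).
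\end{aligned}$$

Let $\ell(j)$ be the number of marks strictly before $j$. Thus $\ell(0)=0$, $\ell(m_i)=i$, $\ell(m_i+1)=i+1$, and $\ell(j)=n$ for $j>e$.

**Definition 5.2.** For $a,b\in K$, we call $b$ a *$(-)$-rounding* of $a$ if $a\le b\le\lceil a\rceil$, and a *$(+)$-rounding* of $a$ if $\lfloor a\rfloor\le b\le a$. A global formula $\alpha$ *$s$-tracks* a local formula $\varphi$ at $j$ if $\alpha[j]$ is an $s$-rounding of $\varphi(\ell(j))$.

The map $a\mapsto1-a$ exchanges the two kinds of rounding. Min and max are monotone and commute with floor and ceiling on $K$, so they preserve each kind. In particular:

- **(W3)** If $w'$ is obtained from $w$ by $s$-rounding each entry, then $\|w'\|$ is an $s$-rounding of $\|w\|$.

**Lemma 5.3.** *Suppose that $\alpha$ and $\beta$ $s$-track $\varphi$ and $\psi$ at every mark. Then $\alpha\,U^s\beta$ $s$-tracks $\varphi\,U\,\psi$ at every position. Also, $\alpha\,\hat S\,\beta$ and $Y(\alpha\,\hat S\,\beta)$ $s$-track $\varphi\,S\,\psi$ and $Y(\varphi\,S\,\psi)$ at every mark.*

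*Proof.* Each claim compares the value of a global word with that of a local word. A leading $Y$ only removes the first letter of the backward word. By the table, the global letter is $(\alpha[m_k],\beta[m_k])$ at the mark $m_k$ and $(1,0)$ at an idle position. Delete the idle letters by (W1).

For until with $e<\infty$, also apply (W2). Replace the part of the local word from $n$ on by $(0,\frac12)$, and the part of the global word after $e$ by a letter $(0,z)$. By the last row of the table, the second entries of that global part are all $\ge\frac12$ if $s=-$, and all $\le\frac12$ if $s=+$. Since $z$ lies between the first of these entries and their maximum, it is an $s$-rounding of $\frac12$.

The global word is now an entrywise $s$-rounding of the local word, and (W3) applies. ∎

**Corollary 5.4.** *Suppose that $\alpha$ $s$-tracks $\varphi$ at every mark. Then $N^s\alpha$ $s$-tracks $\varphi$ at every position, and $Y(\neg run\,S\,(run\wedge\alpha))$ $s$-tracks $Y\varphi$ at every mark.*

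*Proof.* Apply Lemma 5.3 with left operand $\bot$, noting that $\bot\,U\,\varphi$ and $\bot\,S\,\varphi$ have the same values as $\varphi$. The formula $N^+\alpha$ has the values of $\bot\,U^+\alpha$. The formula $N^-\alpha$ has those of $\neg N^+\neg\alpha$, so its case follows by negation. Since $run=state$ before $e$, the last formula agrees with $Y(\bot\,\hat S\,\alpha)$ at marks. ∎

**Lemma 5.5.** *At every mark $m_i$, the formula $\mathcal R^s\varphi$ $s$-tracks $\varphi$ for both signs $s$, and $(\mathcal Ru)[m_i]=u(i)$.*

*Proof.* We use simultaneous induction on formulas and terms. Variables, constants and function symbols are immediate. Negation and disjunction follow from the properties of rounding.

- *Temporal operators.* Lemma 5.3 gives $U$ and $S$. Corollary 5.4 gives $Y$, and it gives $X$ because $\ell(m_i+1)=i+1$.
- *Atoms.* The arguments agree by induction. So the two values agree for an output atom, and for an input atom at a step. For an input atom at $e$, the local value is $\frac12$. As $run[e]\le\frac12$, the weak rewriting has value $\ge\frac12$ and the strong one has value $\le\frac12$.
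- *$@F$, $@P$ and $next$.* By the table and induction, $state\wedge\mathcal R^+\varphi$ has value 1 exactly at the marks $m_k$ with $\varphi(k)=1$. So the two terms select corresponding positions, where their arguments agree, or both return $d$. For $next$, take $\varphi=\top$.
- *$ite$.* If $\varphi(i)$ is 0 or 1, rounding does not change it, so both terms select the same branch. If it is $\frac12$, neither $\mathcal R^+\varphi$ nor $\mathcal R^+\neg\varphi$ has value 1, and both terms return $d$. ∎

**Theorem 5.6.** *Use the semantics of Section 3.2, including (A1). For every formula $\varphi$ over the component's variables and every finite or infinite global trace $\sigma$ with projection $\pi$,*
$$\pi\models\varphi\iff\sigma\models\mathcal R^*(\varphi).$$
*In particular, this holds for every trace of a composition that satisfies (A2).*

*Proof.* By Lemma 5.5 and Corollary 5.4 at position 0, we have $\varphi(0)\le\mathcal R^*(\varphi)[0]\le\lceil\varphi(0)\rceil$. So one value is positive exactly when the other is. The last sentence follows from Lemma 4.3. ∎

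### 5.2. The optimized rewriting

Theorem 5.6 does not require the outputs to be frozen while the component waits. When they are, some guards can be removed.

**Definition 5.7.** The *tolerant* expressions form the least class that

- contains constants, output variables, and all expressions $\varphi\,U\,\psi$, $Y\varphi$ and $u@P\varphi$, and
- is closed under function symbols, output atoms, $\neg$, $\vee$ and $ite$.

An *optimized rewriting* follows Definition 5.1, but may use these rules whenever the operands $\varphi,\psi,u$ are tolerant:
$$\begin{aligned}
\mathcal R^-X\varphi&:=end\vee X\mathcal R^-\varphi, &\mathcal R^-(\varphi\,U\,\psi)&:=\mathcal R^-\varphi\;U\,(Y\,end\vee\mathcal R^-\psi),\\
\mathcal R^+X\varphi&:=\neg end\wedge X\mathcal R^+\varphi, &\mathcal R^+(\varphi\,U\,\psi)&:=\mathcal R^+\varphi\;U\,(\neg Y\,end\wedge\mathcal R^+\psi),
\end{aligned}$$
$$\mathcal R(u@F\varphi):=(\mathcal Ru)@F(\mathcal R^+\varphi\wedge\neg Y\,end).$$
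It may also omit the outer $N^-$ when the whole formula is tolerant.

This corrects [BT26, Definitions 5.9 and 5.11] in two places. First, we require the arguments of a tolerant atom to be tolerant. Second, the printed $@F$ rule uses $\neg end$ and allows any $u$. Already for $\varphi=\top$, that rule misses the last local state and can read an input at an idle position.

**Theorem 5.8.** *If the global trace $\sigma$ also satisfies condition 2 of Definition 4.2, then Theorem 5.6 holds for every optimized rewriting.*

*Proof.* For $i<n$, let the *block* $B_i=\ell^{-1}(i)$ consist of $m_i$ and the idle positions just before it. Add to the induction of Lemma 5.5 the claim that each rewriting of a tolerant expression is constant on every block.

The claim holds for constants, and for output variables by condition 2. The closure operations act position by position and so preserve it. It holds for the original rules for $U$, $Y$ and $@P$, because moving within a block only adds or removes idle positions, which these rules skip. It remains to check the new rules.

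- *$U$.* Each block contributes one repeated letter, and merging the repetitions preserves the value of the word. Merge instead of deleting in the proof of Lemma 5.3. The bounds after $e$ still hold, since $Y\,end\ge\frac12$ there. The resulting word depends only on the starting block, which also proves the added claim.
- *$X$.* If $m_i<e$, then $end[m_i]=0$ and $m_i+1\in B_{i+1}$, so the value is $(\mathcal R^s\varphi)[m_{i+1}]$. At $e$, the local value is $\frac12$, the weak value is 1 and the strong value is 0.
- *$@F$.* The condition has value 1 exactly on the blocks $B_k$ with $\varphi(k)=1$, where $\mathcal Ru$ has value $u(k)$. The blocks after $m_i$ are those with $k>i$.

Finally, $0\in B_0$, so the outer $N^-$ can be omitted for a tolerant formula. ∎

**Corollary 5.9.** *Suppose that $M_h\models\varphi_h$ for $1\le h\le r$, in the semantics of Section 3.2. Let $\mathcal R_h^*$ be the basic or an optimized rewriting for $M_h$. Every trace of $M_1\otimes\cdots\otimes M_r$ that satisfies (A2) satisfies*
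$$\bigwedge_h\Big(\mathcal R_h^*(\varphi_h)\wedge G\big(\neg run_h\to\textstyle\bigwedge_{v\text{ output of }M_h}next(v)=v\big)\Big),$$
*and hence every property that this formula entails.*

*Proof.* Lemma 4.3 and Theorems 5.6 and 5.8 give the first conjunct. The operand of $G$ has value 1 wherever a transition starts, by condition 2, and at least $\frac12$ elsewhere. ∎

### 5.3. Rewriting without assumption (A1)

In the displayed semantics of [BT26], the term $u@\varphi$ stops at the nearest position, in its direction, where $\varphi$ is positive. It returns $d$ unless $\varphi$ has value 1 there. We call this the *blocking* semantics.

**Example 5.10.** Under the blocking semantics, the equivalence of Theorem 5.6 fails. Let $\pi$ have three states, in which an output $y$ is $0,0,1$. Put
$$\psi:=(y=1)\vee XX(y=1),\qquad\varphi:=\big((y@F\psi)=1\big),$$
with default 0. Then $\psi(1)=\frac12$, so the term returns 0 at position 0 and $\pi\not\models\varphi$.

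Let $\sigma$ be infinite, with steps 0 and 1 and with $y=0,0,1,1,\dots$. Its projection is $\pi$. The condition $state\wedge\mathcal R^+\psi$ is 0 at position 1 and 1 at position 2. So the rewritten term returns 1 and $\sigma\models\mathcal R^*(\varphi)$.

**Theorem 5.11.** *Under the blocking semantics, the equivalence of Theorem 5.6 holds for global traces in each of these cases.*

1. *The rewriting is unchanged, and either $\pi$ is infinite or no condition of an $@F$ or $@P$ term contains $X$ or $U$.*
2. *The formula is arbitrary, and the rule for $@F$ and $@P$ is replaced by*
$$\mathcal R(u@\varphi):=ite(\mathcal R^+\varphi,\mathcal Ru,d)\,@\,(state\wedge\mathcal R^-\varphi),$$
*where both new terms carry the default $d$ of $u@\varphi$.*

*Proof.* Only the third item in the proof of Lemma 5.5 changes. The rewritten condition is 0 at idle positions and never 1 after $e$, and the local condition is never 1 from $n$ on. So we may restrict the two searches to the marks and to the positions below $n$.

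In case 1, the local condition can be $\frac12$ only at the last of these positions. Hence the two conditions agree, except that this $\frac12$ may become 0. That does not affect the result: a forward search reaching this position returns $d$ either way, and a backward search never meets it. This argument also covers $next$ in both cases.

In case 2, the rewritten condition is positive at $m_k$ exactly when $\varphi(k)>0$. So the searches both fail or stop at corresponding positions $k$ and $m_k$. If $\varphi(k)=1$, both return $u(k)$. If $\varphi(k)=\frac12$, the local term returns $d$. So does the global term, because $(\mathcal R^+\varphi)[m_k]\le\frac12$ gives the $ite$ the value $d$. ∎

## 6. Conclusions

With repairs (A1) and (A2) and the conventions of Section 3.2, the rewriting theorem of Bombardelli and Tonetta rests on two facts. A waiting component contributes neutral letters, and a stopped component contributes an unknown value, which the rewriting may round. The argument also proves the corrected optimized rewriting and the compositional rule. We have not revisited the size bounds, the separate rewriting for fair schedules, or the experiments of [BT26].
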